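# The Exact Price of Demand Shocks: Optimal Competitive Ratios for Newsvendors on Tree and Resistive Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller divides a fixed stock among several locations before seeing demand, and may pay to ship it between periods. Demand is arbitrary and is observed in full after each period. The benchmark is a clairvoyant that pays a specified charge for each unit it moves. We determine the smallest achievable ratio between the two costs exactly, and give an algorithm that attains it without any estimate of demand. The result holds for any number of locations and all nonincreasing convex shortage losses with known slope bounds. The seller's shipping costs must be resistive, a class that includes free shipping, uniform costs, and all trees. The optimal ratio is the reciprocal of the speed of an explicit random price process. As a special case, we solve the single-product newsvendor problem with demand shocks under this criterion for every critical fractile, also with carry-over and costly salvage. The optimal order is a weighted average of a trimmed list of past demands.

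***Subject Areas:*** *Competitive Analysis, Demand Shocks, Inventory Management, Machine Learning Algorithm, and Newsvendor Problem.*

## INTRODUCTION AND MOTIVATION

A newsvendor commits stock before demand is known and relies on history to decide how much. A demand shock makes that history misleading. A seller who reacts slowly keeps stocking for a market that has gone, while one who reacts quickly mistakes noise for change. With several stores the difficulty grows, because stock sent to one store is taken from another, and sending it costs money.

O'Neil, Zhao, Sun, and Wei (2016) asked how well a seller can do under shocks with no distributional information. Their algorithm, WMNS–DSE, serves one product from an estimated demand range. If demand stays in that range, its cost is at most a multiple of a clairvoyant's cost, plus a charge per shock, plus a term linear in the horizon. The charge is proportional to the whole range, however small the shock. They report weaker performance at extreme critical fractiles, and they name dynamic inventory problems as a future direction. Their work leaves open what the best possible guarantee is and which rule achieves it.

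In this article, we answer both questions for uncensored demand. We charge the clairvoyant for each unit by which it changes its plan, so that a shock is priced by its size. If the charge equals the seller's own shipping cost, the benchmark is the true hindsight optimum. Larger charges favor plans that change less.

Theorem 1 gives the optimal ratio and an optimal algorithm for dividing a fixed stock over any network with resistive shipping costs. It also identifies the worst demand process: a single surge that wanders from store to store as a Markov chain.

Theorem 2 treats one product with zero lead time, underage cost $b$, overage cost $h$, and a loss $\kappa\ge0$ per unit of carried-over stock that is salvaged. Suppose that $b=h$ and that the clairvoyant pays $\lambda=Nb$ per unit increase in its stock level, with $N$ a positive integer. The optimal rule is then:

> Keep a list of $N$ numbers, initially zero. Stock their average. After each period, add the new demand twice and delete the smallest and largest entries.

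Its ratio is $1+(b+\kappa)/\lambda$. No algorithm does better, even if it is told the demand range.

Theorem 3 evaluates the ratio for identical locations. With free shipping, it shows that the weighted majority constant in the bound of O'Neil et al. is the large-network limit of the optimal ratio.

## LITERATURE REVIEW

We first review inventory models and then the work in online algorithms on which our methods build.

### Newsvendor Problems with Changing Demand

Scarf (1958), Vairaktarakis (2000), and Perakis and Roels (2008) give robust orders from partial information about demand. Besbes and Mouchtaki (2023) find the exact minimax relative regret from independent, identically distributed samples.

For changing demand, the literature mainly gives rates of additive regret. Lugosi, Markakis, and Neu (2017) track a switching benchmark under censoring. An, Li, Moseley, and Ravi (2023) and Chen, Lyu, Yuan, and Zhou (2025) treat changing distributions. Amiri, Sinclair, and Udenio (2026) add lead times, and Pineci and Xu (2026) treat many products with carry-over on a bounded capacity set. Several of these papers allow censored demand, which we do not. We seek instead the exact optimal guarantee for each cost structure.

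### Expert Advice and Online Allocation

Tracking a changing best expert goes back to Littlestone and Warmuth (1994) and Herbster and Warmuth (1998). Blum and Burch (2000) connect it to the metrical task systems of Borodin, Linial, and Saks (1992), allowing the learner and the benchmark to pay different movement costs.

The closest model to ours is the metric allocation problem of Bansal and Coester (2021), in which losses are seen before the stock is moved. They obtain ratios $O(\log n)$ on weighted stars and $O(n)$ on trees with $n$ points. They identify the main obstacle: convex losses, unlike linear ones, have no fixed scale. On a line, the optimal ratio with losses seen in advance is 2 (Bansal et al., 2015; Antoniadis & Schewior, 2017). Range-free guarantees with nonoptimal constants can be derived from this literature and from Sellke (2020). To our knowledge, the exact ratio for convex losses on a network is new.

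We borrow four ideas.

- Optimal play by averaging over a random future is due to Cover (1965). Abernethy, Warmuth, and Yellin (2008) and Abernethy and Warmuth (2010) developed it for experts, including unequal costs.
- Averaging the gradient of the conjugate of the hindsight cost is Sellke's (2020) functional Steiner point.
- Substitutability of hindsight costs appears in Koutsoupias and Papadimitriou (1995). We establish our version by the lattice argument of Topkis (1978).
- Resistive costs were brought to online algorithms by Coppersmith, Doyle, Raghavan, and Snir (1993).

Our new step is to take the average along the moves of a price process matched to the seller's shipping costs. One linear potential then pays for both shortages and shipments at every scale, with no loss in the ratio.

## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

There are $n\ge2$ locations and a total stock $B>0$. An allocation is a vector $q\ge0$ with $\sum_iq_i=B$. The stock may be a daily production quota, a budget of base-stock units, or rental units that return to their location. The initial allocation is $q_0=y$.

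In period $t$, the seller chooses $q_t$ and then observes a loss function $f_{t,i}:[0,\infty)\to[0,\infty)$ at each location. Each $f_{t,i}$ is convex, nonincreasing, and $b_i$-Lipschitz, where $b_i>0$ is known. The main example is the lost-sales cost $b_i(d_{t,i}-x)^+$ for an arbitrary demand $d_{t,i}\ge0$. We write $f_t(q)=\sum_if_{t,i}(q_i)$.

**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $b_i$ | Bound on the per-unit shortage cost at location $i$ |
| $\kappa_{ik}$ | Seller's cost of bringing one unit to $i$ from $k$ |
| $\lambda_{ik}$ | Clairvoyant's charge for the same move |
| $C_\kappa(x,x')$, $C_\lambda(x,x')$ | Least cost of changing allocation $x$ into $x'$ |
| $\pi$ | Transition matrix of the wandering surge |
| $\sigma$, $\rho=1/\sigma$ | Speed of the price process, and the optimal ratio |

The matrices $\kappa$ and $\lambda$ are nonnegative, have zero diagonal, and satisfy the triangle inequality. They need not be symmetric. We assume $\lambda_{ik}+\lambda_{ki}>0$ for $i\ne k$.

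**Definition 1:** The costs of the seller and of the clairvoyant are

$$\mathrm{ALG}=\sum_{t=1}^T\big[f_t(q_t)+C_\kappa(q_{t-1},q_t)\big],\qquad
\mathrm{OPT}=\min_u\Big[\sum_{t=1}^Tf_t(u_t)+\sum_{t=1}^{T+1}C_\lambda(u_{t-1},u_t)\Big],$$

where the minimum is over sequences of allocations with $u_0=u_{T+1}=y$.

The final return to $y$ changes OPT by an amount bounded independently of $T$.

**Definition 2:** The matrix $\kappa$ is *resistive* if $\kappa_{ik}=R_{ik}+g_i-g_k$ for some vector $g$. Here $R$ is either zero or the matrix of effective resistances between $n$ distinct nodes of a connected graph with positive edge resistances.

On a tree, effective resistance is path length. The definition therefore covers trees with transit hubs and direction-dependent edge costs, uniform shipping costs, and every two-location system. We do not require $\lambda$ to be resistive.

### The Price Process

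If $R\ne0$, eliminating the other nodes gives a connected weighted graph on the $n$ locations with the same effective resistances (Dörfler & Bullo, 2013). Let $L$ be its Laplacian. Put $Z=\sum_i1/b_i$ and $\mu_i=1/(Zb_i)$, and define

$$\pi=\big(I+\tfrac12\operatorname{diag}(b)L\big)^{-1}\ \text{ if }R\neq0,\qquad \pi_{ik}=\mu_k\ \text{ if }R=0.$$

Let $P=\{v\in\mathbb R^n:v_i-v_k\le\lambda_{ik}\text{ for all }i,k\}$. These are the prices at which the clairvoyant cannot profit by moving stock. For $v\in P$, define

$$\Delta_i(v)=\min\Big\{b_i,\ \min_{k\ne i}(v_k+\lambda_{ik}-v_i)\Big\},\qquad U_iv=v+\Delta_i(v)e_i.$$

Thus $U_i:P\to P$ raises price $i$ by $b_i$, or as far as $P$ allows. Probability laws on $P$ are always taken modulo the addition of a constant to all prices.

**Lemma 1:** Let $\kappa$ be resistive.

(a) The matrix $\pi$ is stochastic, has positive entries, and has stationary law $\mu$. For some vector $\gamma$,

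$$\pi\operatorname{diag}(b)+(I-\pi)\kappa=\gamma\mathbf 1^{\top}.\tag{1}$$

(b) There are laws $\nu_i^-,\nu_i^+$ on $P$ such that

$$\nu_i^-=\sum_k\pi_{ik}\nu_k^+,\qquad \nu_i^+\text{ is the image of }\nu_i^-\text{ under }U_i.\tag{2}$$

(c) Write $E_i$ for expectation under $\nu_i^-$. There is $\sigma\in(0,1]$ with $E_i\Delta_i=\sigma b_i$ for every $i$.

The proof is in Appendix A. The speed $\sigma$ is the fraction of attempted price growth that is realized. Any solution of (2) may be used, since Theorem 1 implies that all give the same speed.

### Random Price Allocation

Our algorithm, Random Price Allocation (RPA), maintains a function $F$ on $P$ that is a dual form of the hindsight problem. Informally, the rate at which $F$ falls as price $i$ rises is the stock the clairvoyant would now hold at $i$. RPA averages this rate over the price moves at $i$.

**Algorithm 1. RPA**

Step 1. **Initialize.** Fix a solution of (2). Set $F=F_0$, where $F_0(v)=-\langle v,y\rangle$.

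Repeat Steps 2 and 3 in each period $t$.

Step 2. **Allocate.** Choose $q_t=q(F)$, where

$$q_i(F)=\frac{E_i\,[F(v)-F(U_iv)]}{\sigma b_i}.\tag{3}$$

Step 3. **Observe losses and update.** For $i=1,\dots,n$ in turn, let $\varphi(g)=\inf_{x\ge0}\{f_{t,i}(x)+gx\}$ for $g\ge0$, and replace $F$ by

$$F'(v)=\sup\{F(w)+\varphi(w_i-v_i):\ w\in P,\ w\ge v\}.\tag{4}$$

For lost-sales costs, $\varphi(g)=d_{t,i}\min\{g,b_i\}$.

**Theorem 1:** Let $\kappa$ be resistive and let $\rho=1/\sigma$.

(a) RPA chooses feasible allocations. For every horizon and every loss sequence in the model,

$$\mathrm{ALG}\le\rho\cdot\mathrm{OPT}.$$

(b) If an online algorithm, possibly randomized, satisfies $E[\mathrm{ALG}]\le\rho'\,\mathrm{OPT}+A$ on every sequence for some constant $A$, then $\rho'\ge\rho$. This holds even for lost-sales costs in which each period has demand $B/(n-1)$ at one location and none elsewhere.

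The proof is in Appendix B. The ratio depends only on $b$, $\kappa$, and $\lambda$. Simultaneous shocks of unknown and changing sizes are therefore no harder than one moving surge of known size.

## SPECIAL CASES AND RESULTS

We now evaluate the optimal ratio in three settings. All results are analytical.

### Effect of the Critical Fractile and Salvage Loss

Consider one product with no capacity limit, zero lead time, and no initial stock. The seller chooses a level $q_t\ge0$, observes $d_t\ge0$, and pays

$$R_a(q_t,d_t)=b(d_t-q_t)^++h(q_t-d_t)^+,\qquad b,h>0.$$

The leftover $(q_t-d_t)^+$ carries over. If it exceeds $q_{t+1}$, the excess is salvaged at a loss of $\kappa\ge0$ per unit. When $\kappa=0$, this is the model of O'Neil et al., with $b=r-c+c_u$ and $h=c-s$ in their notation.

Fix $\lambda>0$ and view the product as two locations, a shelf (1) and a reserve (2). Set $\lambda_{12}=\lambda$, $\kappa_{21}=\kappa$, and $\lambda_{21}=\kappa_{12}=0$. The price difference $X=v_1-v_2$ lies in $[0,\lambda]$, and

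$$U_1X=\min\{X+b,\lambda\},\quad U_2X=(X-h)^+,\quad \pi_{12}=\frac b{b+h+\kappa},\quad\pi_{21}=\frac h{b+h+\kappa}.$$

Define the probability density $\omega(z)=\nu_1^-(X\le z<X+b)/(\sigma b)$ on $[0,\lambda)$.

**Algorithm 2. RPA–LIST**

Step 1. **Initialize.** Start a weighted list containing the value 0 with weight $\lambda$.

Repeat Steps 2 and 3 in each period $t$.

Step 2. **Determine the stock level.** Sort the list in increasing order, and let $x(z)$ be the value at cumulative weight $z$. Choose $q_t=\int_0^\lambda x(z)\omega(z)\,dz$.

Step 3. **Observe demand and update.** Insert $d_t$ with weight $b$ and remove weight $b$ from the bottom. Then insert $d_t$ with weight $h$ and remove weight $h$ from the top.

**Theorem 2:** Let $\rho=1/\sigma$ for this price process.

(a) For all demands $d_t\ge0$ and levels $u_t\ge0$, with $u_0=0$, the total cost of RPA–LIST, including salvage losses, is at most

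$$\rho\sum_{t=1}^T\big[R_a(u_t,d_t)+\lambda(u_t-u_{t-1})^+\big].$$

(b) No online algorithm achieves a smaller factor, even with randomization and an additive constant. This holds even if all $d_t$ and $u_t$ lie in a known set $\{0,M\}$ with $M>0$.

(c) With $a=(b+h)/2$,

$$1+\frac{a+\kappa}{\lambda}\le\rho\le1+\frac{a+\kappa}{\lambda-a},$$

where the upper bound requires $\lambda>a$. If $b=h$ and $\lambda/b$ is an integer, the lower bound is an equality and $\omega$ can be taken uniform.

The proof is in Appendix C. The bounds in (c) depend on $b$ and $h$ only through their sum, so they do not deteriorate at extreme critical fractiles.

Theorem 2 also applies to SSTOPT, the benchmark of O'Neil et al., which is the best plan with at most $k-1$ changes. Let $L_k$ be its total cost $\sum_tR_a(u_t,d_t)$.

**Corollary 1:** Let $\kappa=0$, $\varepsilon>0$, and $\lambda=a(1+1/\varepsilon)$. If the demands lie in $[m,M]$, then RPA–LIST, which is told none of $m$, $M$, and $k$, satisfies for every $k$

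$$\mathrm{ALG}\le(1+\varepsilon)L_k+\frac{(1+\varepsilon)^2(b+h)}{4\varepsilon}\big[(k+1)(M-m)+2m\big].$$

Conversely, any guarantee $E[\mathrm{ALG}]\le(1+\varepsilon)L_k+Ak+A_0$ that holds for all $k$ and all demand sequences in $[m,M]$ has $A\ge(1+\varepsilon)(b+h)(M-m)/(4\varepsilon)$.

### Effect of the Number of Locations

**Theorem 3:** Suppose $b_i=b$, $\kappa_{ik}=\kappa$, and $\lambda_{ik}=\lambda$ for all $i\ne k$.

(a) If $b\ge2\lambda$, then $\displaystyle\rho=\frac{b+\kappa}{\lambda}\sum_{j=1}^{n-1}\frac1j$.

(b) If $\beta\in(0,1)$ and $\delta=n\beta^{\lambda/b}<1$, then

$$\rho\le\frac{\ln(1/\beta)}{1-\delta}\Big(\frac1{1-\beta}+\frac\kappa b\Big).$$

(c) Fix $b$, $\kappa$, and $\beta\in(0,1)$, and let $\lambda=b\ln n/\ln(1/\beta)$. As $n\to\infty$, the ratio $\rho$ converges to the bound in (b) with $\delta=0$.

The proof is in Appendix D. The harmonic sum in (a) is familiar from paging (Fiat et al., 1991). For $\kappa=0$, the bound in (b) is the multiplier in Theorem 1 of O'Neil et al. Each unit moved by the clairvoyant then adds $b\ln(n/\delta)/[(1-\beta)(1-\delta)]$ to the guarantee. The number of locations replaces the number of experts, and the size of the shock replaces the demand range.

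### Effect of Seeing Demand Before Shipping

In metric allocation, the seller sees $f_t$ before choosing $q_t$. Let each loss be convex, nonincreasing, and Lipschitz, with no common bound on the slopes. Write $\rho(b)$ for the ratio of Theorem 1 when all $b_i=b$.

**Corollary 2:** Let $\kappa=\lambda$ be an effective-resistance metric, such as a tree metric. Allowing additive constants, the infimum of competitive ratios for metric allocation is $\lim_{b\downarrow0}\rho(b)$. It is at most the randomized competitive ratio of metrical task systems on the same metric.

The proof is in Appendix D. Task systems are the linear case of metric allocation (Bansal & Coester, 2021). On these networks, the lack of a fixed scale in convex losses thus adds nothing to the ratio.

## CONCLUDING REMARKS

We have determined the best competitive ratio for a seller facing arbitrary demand shocks on a resistive network. One price process gives the ratio, an optimal algorithm, and the worst demand. For a single product, the algorithm is a trimmed list, and knowing the demand range cannot improve its ratio.

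The results have limits. They compare costs rather than profits, and they take the benchmark charge $\lambda$ as an input. For three or more locations, we do not claim that the expectations in (3) can be computed exactly in polynomial time. Nonresistive shipping costs, location-specific overage costs, and censored demand are outside our theorems.

## APPENDIX A: PROOF OF LEMMA 1

**(a)** Adding $g_i-g_k$ to $\kappa_{ik}$ adds $(I-\pi)g\mathbf 1^\top$ to the left side of (1), so we may assume $\kappa=R$. If $R=0$, then (1) holds with $\gamma=\mathbf 1/Z$.

Otherwise, $Q=-\frac12\operatorname{diag}(b)L$ is an irreducible Markov generator. Hence $\pi=(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}dt$ is stochastic with positive entries. Let $\ell$ be the diagonal of the pseudoinverse $L^\dagger$. The standard formula $R=\ell\mathbf 1^\top+\mathbf 1\ell^\top-2L^\dagger$ gives $LR=\xi\mathbf 1^\top-2I$, where $\xi=L\ell+(2/n)\mathbf 1$. Therefore

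$$(I-Q)\big[\pi\operatorname{diag}(b)+(I-\pi)R\big]=\operatorname{diag}(b)-QR=\tfrac12\operatorname{diag}(b)\,\xi\mathbf 1^\top.$$

Multiplying by $\pi$ proves (1).

Now multiply (1) on the left by the stationary law $\tilde\mu$ of $\pi$. This gives $\tilde\mu_kb_k=\langle\tilde\mu,\gamma\rangle$ for every $k$. Thus $\tilde\mu=\mu$ and

$$\langle\mu,\gamma\rangle=1/Z.\tag{5}$$

**(b)** Modulo constants, $P$ is compact and each $U_i$ is continuous. Equations (2) define an affine, weakly continuous map from the set of $n$-tuples $(\nu_i^+)$ to itself. Any limit point of the Cesàro averages of an orbit is a fixed point.

**(c)** Since $\mu$ is stationary, $\sum_j\mu_j\nu_j^-=\sum_j\mu_j\nu_j^+$. Integrating $v_i-v_k$ gives $\mu_iE_i\Delta_i=\mu_kE_k\Delta_k$. Hence $E_i\Delta_i/b_i$ has a common value $\sigma\in[0,1]$.

Suppose $\sigma=0$. Then $\nu_i^+=\nu_i^-=\sum_k\pi_{ik}\nu_k^+$, so all these laws coincide. Some $v$ therefore has $\Delta_i(v)=0$ for all $i$. For each $i$ there is then $k\ne i$ with $v_i=v_k+\lambda_{ik}$. Following these indices yields a cycle of total charge zero. This contradicts $\lambda_{ik}+\lambda_{ki}>0$ and the triangle inequality. ∎

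## APPENDIX B: PROOF OF THEOREM 1

The set $P$ is convex and closed under coordinatewise maximum $\vee$ and minimum $\wedge$. Call $F:P\to\mathbb R$ *regular* if it is concave and nonincreasing, and if

$$F(v\vee v')+F(v\wedge v')\ge F(v)+F(v'),\qquad F(v+c\mathbf 1)=F(v)-cB.$$

The first displayed property is supermodularity. A regular function is $B$-Lipschitz in the maximum norm, and $F_0$ is regular.

**Lemma 2:** Let $F$ be regular, and let $F'$ be its update (4) for a loss $f$ at location $i$.

(a) $F'$ is regular.

(b) If $v\le\tilde v$ in $P$ and $v_i=\tilde v_i$, then $F'(\tilde v)-F(\tilde v)\ge F'(v)-F(v)$.

(c) Suppose $F(v)\le C-\langle v,u\rangle$ on $P$ for an allocation $u$. Then, on $P$, we have $F'(v)\le C+f(u_i)-\langle v,u\rangle$. Also, $F(v)\le C+C_\lambda(u,u')-\langle v,u'\rangle$ for every allocation $u'$.

*Proof.* (a) The function $\varphi$ is concave and nondecreasing, with $0\le\varphi\le f(0)$. So $F'$ is finite, and the translation rule is immediate. It is concave because (4) maximizes a jointly concave function over a convex set of pairs $(v,w)$. Lowering $v$ keeps $w$ feasible and does not lower $\varphi(w_i-v_i)$, so $F'$ is nonincreasing.

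If $(v,w)$ and $(v',w')$ are feasible pairs, so are $(v\vee v',w\vee w')$ and $(v\wedge v',w\wedge w')$. The two new arguments of $\varphi$ lie between the two old ones and have the same sum. By concavity, the sum of the $\varphi$ terms does not decrease. Neither does the sum of the $F$ terms. Taking suprema proves supermodularity.

(b) Let $w\in P$ with $w\ge v$. Then $w\vee\tilde v$ is feasible for $\tilde v$, with the same argument of $\varphi$. Since $w\wedge\tilde v\ge v$,

$$F(w\vee\tilde v)\ge F(w)+F(\tilde v)-F(w\wedge\tilde v)\ge F(w)+F(\tilde v)-F(v).$$

Add $\varphi(w_i-v_i)$ and take the supremum over $w$.

(c) For $w\ge v$, we have $\varphi(w_i-v_i)\le f(u_i)+(w_i-v_i)u_i\le f(u_i)+\langle w-v,u\rangle$. This proves the first claim. The second follows from $\langle v,u'-u\rangle\le C_\lambda(u,u')$ for $v\in P$. ∎

For regular $F$, the difference $G=F-F_0$ is unchanged when a constant is added to all prices. Define the vectors

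$$\Phi_i=\int G\,d\nu_i^+,\qquad\Psi_i=E_iG=(\pi\Phi)_i,\qquad z=q(F)-y.$$

**Lemma 3:** For regular $F$, the vector $q(F)$ is an allocation, and

$$\Theta(F)=\rho\Psi_i-(\kappa z)_i$$

does not depend on $i$.

*Proof.* We have $q(F)\ge0$ because $F$ is nonincreasing. Lemma 1(c) gives $q(F_0)=y$. Since (3) is linear in $F$,

$$\operatorname{diag}(b)z=\rho(\Psi-\Phi)=-\rho(I-\pi)\Phi.\tag{6}$$

Multiplying by $\mu^\top$ gives $\sum_iz_i=0$, so $q(F)$ is an allocation. Now apply (1) to $z$ and use (6):

$$0=\pi\operatorname{diag}(b)z+(I-\pi)\kappa z=(I-\pi)(\kappa z-\rho\Psi).$$

The kernel of $I-\pi$ consists of the constant vectors. ∎

**Lemma 4:** In the setting of Lemma 2, let $q=q(F)$ and $q'=q(F')$. Then $q'_k\le q_k$ for $k\ne i$, and

$$f(q_i)+C_\kappa(q,q')\le\Theta(F')-\Theta(F).$$

*Proof.* Lemma 2(b) with $\tilde v=U_kv$ gives $q_k'\le q_k$. The seller can therefore reach $q'$ by bringing $q_k-q_k'$ units to $i$ from each $k\ne i$. Using primes for quantities computed from $F'$,

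$$C_\kappa(q,q')\le(\kappa z)_i-(\kappa z')_i.\tag{7}$$

Let $-\alpha b_i$ be the right derivative of $f$ at $q_i$. Then $\alpha\in[0,1]$ and $\varphi(\alpha b_i)=f(q_i)+\alpha b_iq_i$. In (4), take $w=(1-\alpha)v+\alpha U_iv$. Concavity of $F$ and $\varphi$, together with $\varphi(0)\ge0$, gives

$$F'(v)-F(v)\ge\alpha\big[F(U_iv)-F(v)\big]+\frac{\Delta_i(v)}{b_i}\big[f(q_i)+\alpha b_iq_i\big].$$

Apply $E_i$ and use (3) and Lemma 1(c). The terms containing $\alpha$ cancel, leaving

$$\Psi_i'-\Psi_i\ge\sigma f(q_i).\tag{8}$$

Evaluate $\Theta$ at the index $i$ and combine (7) and (8). ∎

**Proof of Theorem 1(a).** Feasibility follows from Lemmas 2(a) and 3. Let $F_t$ be the function after period $t$, so that $q_{t+1}=q(F_t)$ and $q_1=y$.

Within period $t$, the updates at locations $1,\dots,i-1$ can only lower $q_i(F)$. Since $f_{t,i}$ is nonincreasing, the loss that Lemma 4 covers at location $i$ is at least the actual loss $f_{t,i}(q_{t,i})$. Summing over $i$ and using the triangle inequality for $C_\kappa$ gives

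$$f_t(q_t)+C_\kappa(q_t,q_{t+1})\le\Theta(F_t)-\Theta(F_{t-1}).\tag{9}$$

For the analysis, extend the sequence beyond $T$ with the losses $f_{t,i}(x)=b_i(y_i-x)^+$. These vanish at $y$. Applying Lemma 2(c) along an optimal plan, which stays at $y$ after period $T$, gives $F_t-F_0\le\mathrm{OPT}$ for all $t\ge T$. As $\Theta(F_0)=0$, summing (9) yields, for $t>T$,

$$\mathrm{ALG}+\sum_{j=T+1}^tf_j(q_j)\le\Theta(F_t)\le\rho\,\mathrm{OPT}-\big(\kappa(q_{t+1}-y)\big)_1.$$

The right side is bounded in $t$, so $f_t(q_t)\to0$. Because $q_t$ and $y$ have the same total, this forces $q_t\to y$. Letting $t\to\infty$ proves $\mathrm{ALG}\le\rho\,\mathrm{OPT}$. ∎

**Proof of Theorem 1(b).** Let $\eta=B/(n-1)$, and let $I_0,I_1,\dots$ be a stationary Markov chain with matrix $\pi$. In period $t$, demand is $\eta$ at $I_t$ and zero elsewhere. Below, $O(1)$ denotes a quantity bounded independently of $T$.

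*The seller.* Put $p_t=\eta\mathbf 1-q_t$, whose coordinates sum to $\eta$. Then

$$f_t(q_t)\ge b_{I_t}p_{t,I_t},\qquad C_\kappa(q_{t-1},q_t)\ge\big(\kappa(p_t-p_{t-1})\big)_{I_{t-1}}.\tag{10}$$

For the second inequality, let $i=I_{t-1}$. Bringing a unit to $l$ from $k$ changes the right side by $\kappa_{ik}-\kappa_{il}\le\kappa_{lk}$.

Summing (10) and shifting an index gives

$$\mathrm{ALG}\ge\sum_{t=1}^T\big[b_{I_t}p_{t,I_t}+(\kappa p_t)_{I_{t-1}}-(\kappa p_t)_{I_t}\big]-O(1).$$

Condition on $I_0,\dots,I_{t-1}$ and on the seller's randomness. By (1), the $t$th bracket has conditional mean $\eta\gamma_{I_{t-1}}$, whatever $q_t$ is. By (5),

$$E[\mathrm{ALG}]\ge\eta T/Z-O(1).\tag{11}$$

*The clairvoyant.* Consider the allocations $\eta(\mathbf 1-e_j)$, which leave only location $j$ empty. Moving the empty position from $j$ to $k$ costs at most $\eta\lambda_{jk}$.

Given $I_0,\dots,I_T$, draw $V^T$ from $\nu^-_{I_T}$, normalized to have smallest coordinate zero. Define $V^{t-1}=U_{I_t}V^t$. Only coordinate $i=I_t$ changes, and

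$$V_i^{t-1}=\min\Big\{b_i+V_i^t,\ \min_{k\ne i}(\lambda_{ik}+V_k^t)\Big\}.$$

The two options correspond to losing the sales and to moving the empty position. By backward induction, a plan that leaves $j$ empty after period $t$ can serve the remaining periods at cost at most $\eta V_j^t$. Hence $\mathrm{OPT}\le\eta V_1^0+O(1)$.

By (2) and backward induction, the law of $V^t$ given $I_0,\dots,I_t$ is $\nu_{I_t}^-$. Therefore $E[V_1^{t-1}-V_1^t]=\mu_1\sigma b_1=\sigma/Z$, and

$$E[\mathrm{OPT}]\le\sigma\eta T/Z+O(1).\tag{12}$$

Letting $T\to\infty$ in (11) and (12) gives $\rho'\ge1/\sigma$. ∎

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 1

**Theorem 2(a).** Choose $B>0$ at least as large as every $d_t$ and $u_t$, and let $y=(0,B)$. Use the losses

$$f_{t,1}(x)=b(d_t-x)^+,\qquad f_{t,2}(x)=h(B-d_t-x)^+.$$

The allocation $(q,B-q)$ then has loss $R_a(q,d_t)$. The seller's salvage loss is at most $\kappa(q_t-q_{t+1})^+$, which is the shipping cost. The clairvoyant's return to $y$ is free. By Theorem 1(a), it remains to show that RPA coincides with RPA–LIST, which does not use $B$.

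Write $F(v)=H(v_1-v_2)-Bv_2$. We claim that $H$ is piecewise linear on $[0,\lambda]$ with slope $-x(z)$, where $x$ is the sorted list. This holds initially.

In (4), take $v=(z,0)$ and $w=(z'+c,c)$, and put $e=z-z'-c$. The constraints become $z'\in[0,\lambda]$, $c\ge0$, and $e\le0$, with $z'+c+e=z$. The objectives at locations 1 and 2 are, respectively,

$$H(z')-Bc+d_t\min\{-e,b\}\quad\text{and}\quad H(z')-Bc+(B-d_t)\min\{c,h\}.$$

Each update is thus a supremal convolution of concave piecewise linear functions. Such a convolution arranges the linear pieces in order of decreasing slope. All slopes here lie in $[-B,0]$.

At location 1, the pieces of $H$ are merged with a piece of slope $-d_t$ and length $b$, and together they fill $[-b,\lambda]$. At location 2, they are merged with a piece of slope $-d_t$ and length $h$, and together they fill $[0,\lambda+h]$. Restriction to $[0,\lambda]$ gives Step 3 of Algorithm 2, which proves the claim. Finally, (3) becomes

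$$q_1(F)=\frac1{\sigma b}E_1\int_X^{U_1X}x(z)\,dz=\int_0^\lambda x(z)\omega(z)\,dz.$$

**Theorem 2(b).** Use the proof of Theorem 1(b) with $n=2$ and $B=\eta=M$. The states $I_t=1,2$ correspond to $d_t=M,0$, and the clairvoyant uses only the levels $0$ and $M$.

Given a single-product algorithm, put $\bar q_t=\min\{q_t,M\}$ and $p_t=(M-\bar q_t,\bar q_t)$. The first inequality of (10) holds for its actual loss. The right side of the second is zero when $I_{t-1}=1$. When $I_{t-1}=2$, it is $\kappa(\bar q_{t-1}-\bar q_t)$, which is at most the actual salvage loss because nothing was sold. So (11) and (12) apply.

**Theorem 2(c).** For a bounded measurable function $g$ on $[0,\lambda]$, put $J(g)=\int g\,d(\nu_1^+-\nu_2^+)/(b+h+\kappa)$. Equations (2) give

$$E_1[g(U_1X)-g(X)]=bJ(g),\quad E_2[g(X)-g(U_2X)]=hJ(g),\quad E_1g-E_2g=\kappa J(g).\tag{13}$$

For $g(x)=x$, we obtain $J(g)=\sigma$ and $E_1X-E_2X=\kappa\sigma$.

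Let $O_1=(X+b-\lambda)^+\in[0,b]$ and $O_2=(h-X)^+\in[0,h]$. Then $E_1O_1=(1-\sigma)b$ and $E_2O_2=(1-\sigma)h$. For $g(x)=x^2/2$, the first two identities in (13) give

$$E_1X+\frac b2-(1-\sigma)\lambda-\frac{E_1O_1^2}{2b}=J(g)=E_2X-\frac h2+\frac{E_2O_2^2}{2h}.$$

Rearranging,

$$\sigma(a+\kappa)=(1-\sigma)(\lambda-a)+W,\qquad W=\frac{E_1O_1^2}{2b}+\frac{E_2O_2^2}{2h}\in[0,(1-\sigma)a].$$

Dividing by $\sigma$ gives $(\rho-1)(\lambda-a)\le a+\kappa\le(\rho-1)\lambda$, which proves both bounds.

Now let $b=h$ and $\lambda=Nb$. Both maps preserve $\{0,b,\dots,Nb\}$, so (2) has a solution supported there. Then $O_1,O_2\in\{0,b\}$ and $W=(1-\sigma)a$, which gives equality in the lower bound.

Let $r_j$ and $r_j'$ be the probabilities of $jb$ under $\nu_1^-$ and $\nu_2^-$. Applying (13) to the indicator of $\{x>jb\}$ gives $r_j=r'_{j+1}$ for $0\le j<N$. Applying it to the indicator of $\{jb\}$, for $0<j<N$, then gives $r_j-r_{j-1}=(\kappa/b)(r_{j-1}-r_j)$. Thus $r_0=\dots=r_{N-1}$, and $\omega$ is uniform. ∎

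**Corollary 1.** The orders of SSTOPT may be taken in $[m,M]$. The sequence $m,u_1,\dots,u_T$ makes at most $k$ moves, each of size at most $M-m$, and its net rise is at most $M-m$. The total rise from $u_0=0$ is therefore at most $m+(k+1)(M-m)/2$. Theorem 2(c) gives $\rho\le1+\varepsilon$, and Theorem 2(a) gives the upper bound.

For the converse, assume $M>m$. It suffices to treat $A>0$, since increasing $A$ preserves the guarantee. Because $\kappa=0$, the proof of Theorem 2(b) can be translated to the values $\{m,M\}$. A plan with these values and $j$ rises from $m$ to $M$ has at most $2j+1$ segments. The assumed guarantee thus gives the factor $1+\varepsilon$ against all such plans at the charge $\lambda'=2A/[(1+\varepsilon)(M-m)]$. Parts (b) and (c) force $\varepsilon\ge a/\lambda'$, which is the claim. ∎

## APPENDIX D: PROOFS OF THEOREM 3 AND COROLLARY 2

**Theorem 3.** Rescale costs so that $b=1$. Here $\pi=pI+(1-p)\mathbf 1\mathbf 1^\top/n$ with $p=\kappa/(1+\kappa)$. Let $\bar\nu$ be the average of the $\nu_i^+$. Let $N\ge1$ be geometric, with $\Pr(N>j)=p^j$.

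Iterating (2) shows that $\nu_i^+$ and $\nu_i^-$ are the laws of $U_i^Nv$ and $U_i^{N-1}v$, where $v\sim\bar\nu$ is independent of $N$. Hence $\bar\nu$ is stationary for the continuous-time process in which each location $i$, at rate one, applies $U_i^N$ with a fresh $N$. In this process, each price has mean growth rate

$$\sum_{j\ge0}p^j\,E\,\Delta_i(U_i^jv)=\frac{E_i\Delta_i}{1-p}=\sigma(1+\kappa).\tag{14}$$

By stationarity, every continuous function $S$ with $S(v+c\mathbf 1)=S(v)+c$ has the same mean growth rate.

**(a)** Consider price vectors with two levels that are $\lambda$ apart, and with $j\in\{1,\dots,n-1\}$ locations at the lower level. A move at the upper level does nothing. If $j\ge2$, a move at the lower level reduces $j$ by one. If $j=1$, it raises that price by $2\lambda\le1$, which lifts the minimum by $\lambda$ and resets $j$ to $n-1$.

This set is therefore invariant, and we may solve (2) on it. The minimum price rises by $\lambda$ in each cycle, and a cycle has mean length $\sum_{j=1}^{n-1}1/j$. Now apply (14).

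**(b)** Let $\theta=\ln(1/\beta)$, $D=\sum_k\beta^{v_k}$, and $S(v)=-\theta^{-1}\ln D$. A move at $i$ gives $v_i'=\min\{v_i+N,c_i\}$, where $c_i=\lambda+\min_{k\ne i}v_k\ge v_i$. In either case,

$$\beta^{v_i}-\beta^{v_i'}\ge(1-\beta^N)(\beta^{v_i}-\beta^{c_i})\ge(1-\beta^N)(\beta^{v_i}-\beta^\lambda D).$$

The increase in $S$ is at least the left side divided by $\theta D$. Summing over $i$ and using (14),

$$\sigma(1+\kappa)\ge(1-\delta)\frac{\psi(\theta)}\theta,\qquad\text{where }\ \psi(\theta)=1-Ee^{-\theta N}=\frac{(1+\kappa)(1-\beta)}{1+\kappa(1-\beta)}.$$

This is the stated bound.

**(c)** Applying (b) with $\beta'<\beta$, and then letting $\beta'\uparrow\beta$, gives the upper limit for $\rho$. For the lower limit we use a large-deviation argument of the kind used by Vovk (1998).

Let $Y_i$ be the total attempted growth at $i$ during time $\tau$. These are independent compound Poisson variables with $Ee^{-\theta Y_i}=e^{-\tau\psi(\theta)}$. Since prices differ by at most $\lambda$, the minimum price rises by at most $\lambda+\min_iY_i$. Thus

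$$\sigma(1+\kappa)\tau\le\lambda+E\min_iY_i.$$

Put $x=\psi'(\theta)$ and $\mathcal I=\psi(\theta)-\theta x$. Strict concavity of $\psi$ and $\psi(0)=0$ give $\mathcal I>0$. Fix $\epsilon\in(0,1)$. The lower bound in Cramér's theorem (Dembo & Zeitouni, 1998) gives

$$\Pr\big(Y_1<(x+\epsilon)\tau\big)\ge e^{-\tau\mathcal I-o(\tau)}.$$

For $\tau=(1-\epsilon)\ln n/\mathcal I$, the right side is $n^{-1+\epsilon-o(1)}$. Hence $\min_iY_i<(x+\epsilon)\tau$ with probability tending to one. Also, $\min_iY_i/\tau\le Y_1/\tau$ has a bounded second moment. Since $\lambda=\ln n/\theta$,

$$\limsup_{n\to\infty}\sigma(1+\kappa)\le\frac{\mathcal I}{(1-\epsilon)\theta}+x+\epsilon.$$

As $\epsilon\downarrow0$, the right side tends to $\psi(\theta)/\theta$. ∎

**Corollary 2.** Let $r$ be the infimum in question, and let $\kappa_0$ be the smallest distance between two locations.

Given a loss $f_t$, feed RPA $j$ copies of $f_t/j$, with $j$ large enough that all slopes have size at most $b$. Play the one of the $j$ resulting allocations that has the smallest loss $f_t$. This incurs no more loss than RPA and, by the triangle inequality, no more shipping cost. Subdividing periods cannot increase OPT. Hence $r\le\rho(b)$.

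Conversely, let a metric allocation algorithm choose $x_t$ after seeing a loss whose slopes have size at most $b$. A seller who plays $q_t=x_{t-1}$ has

$$f_t(q_t)\le f_t(x_t)+(b/\kappa_0)\,C_\kappa(x_{t-1},x_t).$$

Theorem 1(b) gives $\rho(b)\le(1+b/\kappa_0)r$. Thus $\rho(b)\to r$ as $b\downarrow0$.

Finally, run a randomized task-system algorithm on tasks that cost $b$ at $I_t$ and zero elsewhere. Let $s_t$ be the distribution of its state after task $t$, and put $x_t=\eta(\mathbf 1-s_t)$. On the instance of Theorem 1(b), these allocations cost at most $\eta$ times that algorithm's expected cost, up to a constant. The plans used in (12) are task-system schedules with costs multiplied by $\eta$. The same delay argument, with (11) and (12), therefore bounds $\rho(b)$ by $1+b/\kappa_0$ times the algorithm's competitive ratio. Let $b\downarrow0$. ∎
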